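\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\G}{\mathcal G}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title{When Are MinP Score Tests Admissible?\\
Exact Conditions with Nuisance Parameters on the Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MinP score tests combine one-sided score tests of non-negative parameters through their smallest $p$-value. Cavaliere, Lu, Rahbek and Yang proposed three such tests and proved their admissibility for the global null hypothesis against a restricted class of competitors. This paper gives necessary and sufficient conditions for the asymptotic admissibility of all three tests among all sequences of tests. The conditions cover hypotheses on subsets of the parameters, with the others as nuisance parameters on or near the boundary. The basic test is admissible if and only if the tested statistics are efficient, no two of them are negatively correlated, and at most one of them is negatively correlated with any untested statistic. The last condition comes from a characterization of admissible polyhedral Gaussian tests under sign restrictions on nuisance parameters. We also show that all three tests are inadmissible on every bounded set of local alternatives. For the two polyhedral tests, when they are otherwise admissible, the largest gain at a given alternative has exact order $\Lambda^{-3/2}$ in the radius $\Lambda$ of that set. The conditions are worked out for linear regression, ARCH and random coefficient models.
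\end{abstract}

\section{Introduction}

Score tests are convenient for parameters that must be non-negative, such as ARCH coefficients or variances of random coefficients, because only the null model has to be fitted. \citet{clry}, henceforth CLRY, proposed rejecting when the smallest of the individual one-sided score $p$-values is small. This is the MinP-s test. Their MinP-st and MinP-sc tests add to the minimum the $p$-value of a joint $t$ test and of a cone ($\bar\chi^2$) test, respectively.

The theoretical support for these tests is Theorem 3.1 of CLRY. It concerns the global null hypothesis, and excludes domination by a test whose limiting acceptance region is not contained in a certain enlargement $W^*(E)$ of the MinP acceptance region $E$. It does not cover the remaining acceptance regions, tests that use other features of the data, or the subset hypotheses that arise in multiple testing.

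This paper determines exactly when each of the three tests is admissible, with no restriction on the competitor. The main result, Theorem \ref{th:subset}, treats any subset of two or more parameters. It contains a condition that has no counterpart in global testing. One tested statistic may be negatively correlated with the statistics of the untested parameters, but two may not. Thus the MinP test of two efficient and \emph{independent} statistics can be inadmissible, solely because a third parameter is known to be non-negative. We also find the sharp rate at which the possible gain over MinP-s and MinP-st vanishes as a bounded neighbourhood of alternatives grows.

Our sufficiency proofs start from the method of \citet{birnbaum} and \citet{stein}, as CLRY's proof does. For a simple null hypothesis, complete classes against one-sided alternatives were found by \citet{eaton} and \citet{marden}; see also \citet{brownmarden}, \citet{andrews} and \citet{cs98}. Once the geometry of the MinP regions is known, the correlation condition for the global null follows from that theory, which also leads one to expect inadmissibility on bounded sets. The main contributions here are the criterion with boundary nuisance parameters and the sharp rate.

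\citet{mt} handle nuisance parameters in exponential families by conditioning. Under inequality constraints, \citet{ketz} studies admissibility of a conditional likelihood ratio test of a scalar parameter, \citet{emw} and \citet{kms} study optimality numerically, and \citet{fry} gives examples of inadmissible Wald and conditional likelihood ratio tests. \citet{lu} considers admissibility of MinP combinations for a global null. \citet{cs05} and \citet{gc} study whole multiple testing procedures under vector losses, which is a different criterion. We know of no earlier necessary and sufficient condition for a MinP or maximum test with sign-restricted nuisance parameters.

\subsection*{Structure of the paper}

Section \ref{s:setup} gives the assumptions and the limit experiment. Section \ref{s:joint} treats the global null, and Section \ref{s:subset} the subset hypotheses of multiple testing. Section \ref{s:app} applies the results to three models, and Section \ref{s:conc} concludes. All proofs are in the appendix.

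\subsection*{Notation}

We write $\mathcal C_k=[0,\infty)^k$ and $K=\{1,\dots,k\}$. The $i$th coordinate vector is $\iota_i$, and index sets used as subscripts select subvectors and blocks. Inequalities for vectors \emph{and matrices} are elementwise. The Euclidean norm is $\|\cdot\|$, the standard normal distribution function is $\Phi$, and $\one$ is an indicator. Tests take values in $[0,1]$. The positive constants $C$ and $\kappa$ may change from line to line.

\section{Set up}\label{s:setup}

The parameter is $\theta=(\gamma',\psi')'$, with $\gamma\in\mathcal C_k$, $k\ge2$, and $\psi\in\Psi\subset\R^{q-k}$. Fix $\bar\theta_0=(0',\psi_0')'$ with $\psi_0$ interior to $\Psi$. For $g=(h',h_\psi')'\in\mathcal C_k\times\R^{q-k}$, let $P_{T,g}$ be the law of a sample of size $T$ under $\bar\theta_0+T^{-1/2}g$.

Let $s_T$ and $\mathcal J_T$ be the score and negative Hessian of an objective function, which need not be the likelihood. Let $\tilde\theta$ be the estimator under $\gamma=0$. The tests are built from
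\[
Z_T=T^{1/2}\{\mathcal J_T^{-1}(\tilde\theta)s_T(\tilde\theta)\}_\gamma .
\]

\begin{assumption}\label{a1}
Under $P_{T,0}$, for every $g$,
\[
\log(dP_{T,g}/dP_{T,0})=g'S_T-\tfrac12g'\mathcal Ig+o_p(1),
\]
where $S_T\xrightarrow{d}N(0,\mathcal I)$ and $\mathcal I$ is positive definite.
\end{assumption}

\begin{assumption}\label{a2}
Under $P_{T,0}$, $(S_T,Z_T)$ has a joint normal limit. Under every $P_{T,g}$, $Z_T\xrightarrow{d}N(h,\G)$, with $\G$ positive definite.
\end{assumption}

We rescale the components of $\gamma$ so that $\G$ has unit diagonal. Let $\Omega=(\mathcal I^{-1})_{\gamma\gamma}$ be the efficiency bound. For the true likelihood of a regular model, $\G=\Omega$.

\begin{remark}
The limit of $Z_T$ is that of Lemma 2.1 in CLRY. Assumption \ref{a1} serves only to allow arbitrary competitors. CLRY compare acceptance regions within the experiment $N(h,\G)$. Our Gaussian arguments apply directly to that comparison, with $\Omega$ replaced by $\G$ and without Assumption \ref{a1}.
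\end{remark}

Fix $\alpha\in(0,1/2)$. For $J\subseteq K$ with $m=|J|\ge2$, consider testing
\[
\mathsf H_J:h_J=0\qquad\text{against}\qquad h_J\neq0 .
\]
With $L=K\setminus J$, the nuisance parameters are $h_L\ge0$ and $h_\psi$. A sequence of tests $\varphi_T^*$ \emph{matches} $\varphi_T$ if
\[
\limsup_T \E_{T,g}\varphi_T^*\le\alpha\quad\text{when }h_J=0,\qquad
\liminf_T \E_{T,g}(\varphi_T^*-\varphi_T)\ge0\quad\text{when }h_J\ne0 .
\]
It \emph{dominates} $\varphi_T$ if also $\limsup_T\E_{T,g}(\varphi^*_T-\varphi_T)>0$ at some alternative. An undominated sequence is \emph{asymptotically admissible}. These notions are local to $\bar\theta_0$. We use the same terms, without the limits, in Gaussian experiments.

The following is a standard reduction to the limit experiment \citep[cf.][Chapter 15]{vdv}.

\begin{lemma}\label{lm:limit}
Let Assumptions \ref{a1} and \ref{a2} hold. Let $W\sim N(g,\mathcal I^{-1})$, and let $V$ consist of its first $k$ coordinates.
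\begin{enumerate}
\item[(a)] $\G-\Omega$ is positive semidefinite. Under $P_{T,g}$, $(\mathcal I^{-1}S_T,Z_T)\xrightarrow{d}(W,V+\xi)$, where $\xi\sim N(0,\G-\Omega)$ is independent of $W$.
\item[(b)] Any subsequence of tests has a further subsequence whose power functions converge pointwise to that of a test based on $W$. Conversely, the power function of any test based on $W$ is the pointwise limit of those of a sequence of tests.
\end{enumerate}
\end{lemma}

\section{Joint testing}\label{s:joint}

\subsection{MinP score tests}

We define the tests for general $J$; joint testing is the case $J=K$. Put $R=\G_{JJ}$. For $v\in\R^m$, the joint $t$ and cone statistics are
\[
t_t(v)=d'R^{-1}v,\qquad t_c(v)=\bar v'R^{-1}\bar v,\qquad
\bar v=\arg\min_{b\in\mathcal C_m}(v-b)'R^{-1}(v-b),
\]
where $d>0$ and $d'R^{-1}d=1$. The limiting acceptance regions of MinP-s, MinP-st and MinP-sc are
\begin{align*}
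E_s&=\{v:\max\nolimits_i v_i\le c\},\\
E_{st}&=\{v:\max\nolimits_i v_i\le c,\ t_t(v)\le c\},\\
E_{sc}&=\{v:\max\nolimits_i v_i\le c,\ t_c(v)\le r^2\}.
\end{align*}
In each case $c$ is chosen to give the region probability $1-\alpha$ under $N(0,R)$, so $c>0$. All $p$-values are compared with one threshold, so $r>0$ solves $\Pr(t_c>r^2)=1-\Phi(c)$ under $N(0,R)$.

\begin{assumption}\label{a3}
The MinP test $\varphi_T$ satisfies $\varphi_T-\one(Z_{T,J}\notin E)\xrightarrow{p}0$ under $P_{T,0}$, where $E$ is the corresponding region above.
\end{assumption}

This only asks that the estimated covariance, direction $d$ and (bootstrap) critical values be consistent.

\subsection{Admissibility}

\begin{theorem}\label{th:joint}
Let Assumptions \ref{a1}--\ref{a3} hold and $J=K$. Each of the three MinP tests is asymptotically admissible if and only if $\G=\Omega$ and $\G\ge0$. In that case every matching sequence satisfies $\varphi_T^*-\varphi_T\xrightarrow{p}0$ under every $P_{T,g}$.
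\end{theorem}

\begin{remark}
CLRY infer from their theorem that MinP-s and MinP-st are always admissible, on the ground that $W^*(E)=E$. This needs a qualification. The set $W^*(E)$ is formed from halfspaces bounded by $e'\G^{-1}v=\delta$ with $e\ge0$. The constraint $v_i\le c$ has this form only if $\G\iota_i\ge0$.

For example, let $k=2$ and $\G_{12}=\rho<0$. Lemma \ref{lm:rearr}, applied in the direction of the first statistic, shows that MinP-s is dominated by the test that rejects when
\[
\Phi(v_1)+\Phi\{(v_2-\rho v_1-c)/|\rho|\}>\Phi(c).
\]
\end{remark}

The loss under negative correlation can be large.

\begin{proposition}\label{p:large}
Let Assumptions \ref{a1}--\ref{a3} hold with $J=K=\{1,2\}$ and $\G=\Omega$, and let $\varepsilon>0$. If $\G_{12}$ is close enough to $-1$, MinP-s is dominated by a sequence whose limiting power at some alternative is higher by at least $1-\alpha-\varepsilon$.
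\end{proposition}

\subsection{Bounded neighbourhoods}

CLRY state their theorem on a neighbourhood of radius $O(T^{-1/2})$, while their proof lets the local parameter tend to infinity. The distinction matters. For an alternative $g$, define
\[
\Gamma_\Lambda(g)=\sup_{\varphi_T^*}\ \limsup_T\E_{T,g}(\varphi_T^*-\varphi_T),
\]
where $\varphi_T^*$ need match $\varphi_T$ only at local parameters of norm at most $\Lambda$.

\begin{theorem}\label{th:rate}
Let Assumptions \ref{a1}--\ref{a3} hold and $J=K$.
\begin{enumerate}
\item[(a)] For every $\Lambda\in(0,\infty)$, all three tests are asymptotically inadmissible on $\{\|g\|\le\Lambda\}$.
\item[(b)] Suppose $\G=\Omega\ge0$, and consider MinP-s or MinP-st. For each alternative $g$ there are $0<\kappa<C<\infty$ such that, for all large $\Lambda$,
\[
\kappa\Lambda^{-3/2}\le\Gamma_\Lambda(g)\le C\Lambda^{-3/2}.
\]
\end{enumerate}
\end{theorem}

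\section{Multiple testing and subset hypotheses}\label{s:subset}

Stepdown and closed testing procedures are assembled from tests of the hypotheses $\mathsf H_J$. To state when these tests are admissible, define
\[
\mathcal N_s=\{R\iota_1,\dots,R\iota_m\},\qquad
\mathcal N_{st}=\mathcal N_s\cup\{d\},\qquad
\mathcal N_{sc}=\mathcal N_s\cup\mathcal U .
\]
Here $\mathcal U$ is the set of $b\in\mathcal C_m$ with $b'R^{-1}b=1$ such that, for each $i$,
\[
b_i<c/r\qquad\text{or}\qquad R_{ij}>0\ \text{ for some $j$ with }b_j=0 .
\]
When $R\ge0$, the statistics $b'R^{-1}Z_{T,J}$, $b\in\mathcal N$, define the tangent hyperplanes of the acceptance region. The limiting covariance of $Z_{T,L}$ with such a statistic is $\G_{LJ}R^{-1}b$.

\begin{theorem}\label{th:subset}
Let Assumptions \ref{a1}--\ref{a3} hold. The MinP-s, MinP-st or MinP-sc test of $\mathsf H_J$, with its corresponding set $\mathcal N$, is asymptotically admissible if and only if
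\begin{enumerate}
\item[(i)] $\G_{JJ}=\Omega_{JJ}$;
\item[(ii)] $\G_{JJ}\ge0$;
\item[(iii)] $\G_{LJ}R^{-1}b\ge0$ for all $b\in\mathcal N$, with at most one exception.
\end{enumerate}
In that case every matching sequence satisfies $\varphi_T^*-\varphi_T\xrightarrow{p}0$ under every $P_{T,g}$.
\end{theorem}

For MinP-s, condition (iii) says that at most one column of $\G_{LJ}$ has a negative entry.

\begin{remark}
To illustrate, let $k=3$, $J=\{1,2\}$, $\G=\Omega$, $\G_{12}=0$ and $\G_{13}=-1/2$. MinP-s is admissible if $\G_{23}\ge0$ and inadmissible if $\G_{23}<0$, although its limiting power does not depend on $\G_{23}$. In both cases the one-sided tests based on $Z_{T,1}$ alone and on $Z_{T,2}$ alone are admissible for $\mathsf H_J$, by Theorem \ref{th:gauss}(b) below. So the principle that a MinP combination of admissible tests is admissible, stated for global testing in \citet[Theorem 3.2]{lu}, fails in this setting.
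\end{remark}

Theorem \ref{th:subset} rests on a result for general convex acceptance regions. Let $X\sim N(\mu,I_m)$ and $Y\sim N(\eta,\Sigma)$ be independent, with $\Sigma$ known and positive definite. Consider testing $\mu=0$ in the parameter space
\begin{equation}\label{eq:canon}
\mu\in D,\qquad \eta_L+B\mu\ge0 .
\end{equation}
Here $D$ is a closed convex cone with non-empty interior, $\eta_L$ is a possibly empty subvector of $\eta$, and $B$ is a given matrix.

Let $\phi=\one(X\notin A)$ have size $\alpha$, with $A$ closed and convex. A boundary point of $A$ is \emph{regular} if it has a unique supporting hyperplane. Let $N$ be the set of outer unit normals at regular points, and put
\[
N^-=\{u\in N: Bu\text{ has a negative entry}\}.
\]
Call $a\in N$ \emph{flat} if, near some boundary point, $A$ coincides with a halfspace with outer normal $a$.

\begin{theorem}\label{th:gauss}
In the experiment \eqref{eq:canon} the following hold.
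\begin{enumerate}
\item[(a)] If $N\not\subseteq D$, then $\phi$ is inadmissible.
\item[(b)] If $N\subseteq D$ and $N^-\subseteq\{a,-a\}$ for some $a$, every matching test equals $\phi$ almost everywhere.
\item[(c)] If $N^-$ contains a flat $a$ and some $u\ne\pm a$, there is a test with rejection probability $\alpha$ throughout the null and strictly higher power than $\phi$ at every alternative.
\end{enumerate}
In particular, if $A$ is a polyhedron, $\phi$ is admissible if and only if $N\subseteq D$ and $N^-$ spans a space of dimension at most one.
\end{theorem}

The idea of (c) is as follows. For each $n$, the test can be improved at all $\mu$ except those with $\|\mu\|>n$ that point nearly along $a$ or $u$. At such $\mu$, the constraint \eqref{eq:canon} forces $\eta$ to be large. We therefore choose $n$ from $Y$. The gain is at worst exponentially small in $\|\eta\|$, while the probability of choosing $n$ too small is exponentially small in $\|\eta\|^2$. Letting a test change with the estimated size of a nuisance parameter is reminiscent of the switching tests of \citet{emw}.

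\begin{remark}
Theorem \ref{th:gauss} also covers two-sided testing, with $D=\R^m$. The Gaussian test based on $\max_{i\in J}|V_i|$ is admissible if and only if at most one of the tested statistics is correlated with $V_L$. If the nuisance parameters are unrestricted, $N^-$ is empty and no such condition arises.
\end{remark}

\section{Applications}\label{s:app}

We evaluate the conditions in the three models of CLRY, maintaining Assumptions \ref{a1}--\ref{a3}.

\subsection{Linear models}

Let $y_n=z_n'\gamma+x_n'\beta+\epsilon_n$, with an intercept and independent $N(0,\sigma^2)$ errors. Least squares is efficient, and for $i\neq j$, $\G_{ij}$ is minus the partial correlation of $z_{n,i}$ and $z_{n,j}$ given the other regressors. The joint tests are therefore admissible exactly when none of these partial correlations is positive. In the Gaussian simulation design of CLRY, all three are admissible at $\rho=0$ and $\rho=0.45$, and inadmissible at $\rho=-0.45$.

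The MinP-s test of $\mathsf H_J$ is admissible exactly when no partial correlation within $J$ is positive and at most one regressor in $J$ has a positive partial correlation with any regressor in $L$.

\subsection{ARCH models}

For the Gaussian quasi-likelihood of an ARCH($k$) model, CLRY obtain $\G=I_k$. Conditions (ii) and (iii) then hold for every $J$ and all three tests. Admissibility is equivalent to efficiency of the tested scores, which holds for Gaussian innovations.

\subsection{Random coefficient models}

Let $\gamma_i$ be the variance of the random coefficient on $z_{n,i}$, with errors independent of the regressors. Before rescaling, $\G$ is proportional to $Q^{-1}$, where $Q$ is the covariance matrix of the squared regressors. For centred Gaussian regressors, $Q_{ij}=2\,\mathrm{Cov}(z_{n,i},z_{n,j})^2\ge0$. If also $Q^{-1}\ge0$, then $0=(QQ^{-1})_{ij}\ge Q_{ij}(Q^{-1})_{jj}$ for $i\ne j$, so $Q$ is diagonal. Hence all three joint tests are inadmissible as soon as two of these regressors are correlated. This includes the simulation design of CLRY, where the correlation is $0.2$.

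\section{Conclusion}\label{s:conc}

Admissibility of the three MinP score tests is decided by efficiency and by the signs of covariances, with exactly one exception allowed among the covariances with boundary nuisance statistics. A negative correlation between tested statistics can cost almost all the power. The improvement we construct when only condition (iii) fails is small; it settles admissibility and is not offered as a practical test.

The results concern the tests of the hypotheses $\mathsf H_J$, not the stepdown procedure as a single decision rule. We have not determined the rate in Theorem \ref{th:rate}(b) for MinP-sc.

\section*{APPENDIX: PROOFS}
\renewcommand{\theequation}{A.\arabic{equation}}\setcounter{equation}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}\setcounter{lemma}{0}

\begin{proof}[Proof of Lemma \ref{lm:limit}]
Let $Q$ be the limiting covariance of $Z_T$ with $S_T$. By Le Cam's third lemma, $Qg=h$ for all $g\in\mathcal C_k\times\R^{q-k}$, so $Q=(I_k,0)$. The first $k$ coordinates of $W_T=\mathcal I^{-1}S_T$ have the same limiting covariance with $S_T$. The difference between $Z_T$ and these coordinates is thus asymptotically independent of $S_T$, and its limit law does not depend on $g$. This gives (a).

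For (b), use tightness to pass to a subsequence along which $(\varphi_T^*,W_T)\xrightarrow{d}(\Upsilon,W)$ under $P_{T,0}$. By the third lemma,
\begin{equation}\label{eq:third}
\E_{T,g}\varphi^*_T\to \E_0\{\Upsilon\exp(g'\mathcal IW-g'\mathcal Ig/2)\}.
\end{equation}
This is the power of the test $\E_0(\Upsilon\mid W)$.

Conversely, approximate a given test $\phi$ in $L^1(N(0,\mathcal I^{-1}))$ by continuous tests $\phi_j$. If $j_T\to\infty$ slowly enough, then $(\phi_{j_T}(W_T),W_T)\xrightarrow{d}(\phi(W),W)$ under $P_{T,0}$, and \eqref{eq:third} applies.
\end{proof}

We next work in the experiment \eqref{eq:canon}. Let $p_0$ be the $N(0,I_m)$ density. The first lemma is the classical conditional Neyman--Pearson improvement \citep[cf.][]{mt}. It is Gaussian symmetrization in the sense of \citet{ehrhard}; see \citet{lidong} for a recent use in multiple testing.

\begin{lemma}\label{lm:rearr}
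Let $w$ be a unit vector with $w'\mu\ge0$ on $D$. Write $x=sw+x_\perp$ with $x_\perp\perp w$. For any test $\phi(x)$, put
\[
p(x_\perp)=\int\phi(sw+x_\perp)\,d\Phi(s),\qquad
\phi^w(x)=\one\{s>\Phi^{-1}(1-p(x_\perp))\}.
\]
Then $\phi^w$ has the same size as $\phi$ and at least its power on $D$. Unless $\phi^w=\phi$ a.e., its power is strictly higher throughout the interior of $D$.
\end{lemma}

\begin{proof}
Given $X_\perp=x_\perp$, the two tests have the same null rejection probability. If this is $0$ or $1$, they agree for almost all $s$. Otherwise the threshold $s_0$ of $\phi^w$ is finite and
\[
(\phi^w-\phi)(e^{sw'\mu}-e^{s_0w'\mu})\ge0 .
\]
Integrating with respect to $d\Phi(s)$ compares the conditional powers, and integrating over $X_\perp$ compares the powers. In the interior of $D$ we have $w'\mu>0$, so the displayed inequality is strict wherever the tests differ and $s\ne s_0$.
\end{proof}

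\begin{lemma}\label{lm:perturb}
Let $\phi=\one(x\notin A)$. Let $a,u\in N$, with $a$ flat and $u\ne\pm a$, and let $\delta>0$. There are constants $C_0,n_0$ and tests $\phi_n(x)$, $n\ge n_0$, such that
\[
\Delta_n(\mu)=\int(\phi_n-\phi)(x)e^{\mu'x}p_0(x)\,dx,\qquad \mu\in\R^m,
\]
satisfies $\Delta_n(0)=0$ and
\begin{enumerate}
\item[(i)] $\Delta_n(\mu)\ge e^{-C_0n}\|\mu\|^2$ if $\|\mu\|\le n$;
\item[(ii)] $\Delta_n(\mu)>0$ if $\mu\ne0$ and $\mu/\|\mu\|$ is at distance at least $\delta$ from both $a$ and $u$;
\item[(iii)] $\Delta_n(\mu)\ge-e^{C_0\|\mu\|}$ for all $\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $\delta<\min(\|u-a\|,\|u+a\|)$.

\emph{Step 1: a signed measure.} Let $z_0$ be a regular boundary point with normal $u$. No unit vector $e\ne u$ is an outer normal at $z_0$, so for each such $e$ some interior point $x$ of $A$ has $e'(x-z_0)>0$. By compactness there are finitely many interior points $x_1,\dots,x_l$ and $\kappa_0>0$ such that $\max_je'(x_j-z_0)\ge2\kappa_0$ whenever $\|e-u\|\ge\delta$. The point $z=z_0+\kappa_0u$ lies outside $A$, and
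\begin{equation}\label{eq:cover}
\max_{1\le j\le l} e'(x_j-z)\ge\kappa_0\qquad\text{if }\|e\|=1,\ \|e-u\|\ge\delta .
\end{equation}
Taking $e=\pm a$ shows that the numbers $a'(x_j-z)$ take both signs. So there are weights $\pi_j>0$, summing to one, for which $w=\sum_j\pi_j(x_j-z)$ is orthogonal to $a$.

Since $a$ is flat, $A$ coincides with $\{x:a'(x-x_0)\le0\}$ in an open ball about some boundary point $x_0$. Choose an orthogonal basis $b_1,\dots,b_{m-1}$ of $a^\perp$ with all $x_0\pm b_i$ in that ball. Writing $[x]$ for a unit mass at $x$, define
\[
\nu_\tau=\frac1{2(m-1)}\sum_{i,\pm}[x_0\pm b_i-\tau^2a]-[x_0+\tau w+\tau^2a]
+\tau\sum_j\pi_j[x_j]-\tau[z-2\tau a].
\]
This measure has total mass zero. For small $\tau>0$, the open balls of radius $\tau^2$ about the positive atoms lie in $A$, and those about the negative atoms miss $A$.

Write $\mu=ta+v$ with $v\perp a$, and let $H(v)=(m-1)^{-1}\sum_i\cosh(b_i'v)$. Then $f(\mu)=\int e^{\mu'x}d\nu_\tau(x)$ equals
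\begin{equation}\label{eq:f}
e^{\mu'x_0-\tau^2t}\bigl\{H(v)-e^{2\tau^2t+\tau w'v}\bigr\}
+\tau\Bigl\{\sum_j\pi_je^{\mu'x_j}-e^{\mu'z-2\tau t}\Bigr\}.
\end{equation}
We shall use the bounds $H(v)-1\ge\kappa\|v\|^2$ and $\log H(v)\ge\kappa\min(\|v\|^2,\|v\|)$.

\emph{Step 2: the case $\|\mu\|\le n$.} Write $f(\mu)=e^{\mu'x_0-\tau^2t}\{H(v)-1\}+\tau G_\tau(\mu)$, where
\[
G_\tau(\mu)=\sum_j\pi_je^{\mu'x_j}-e^{\mu'z-2\tau t}
-e^{\mu'x_0-\tau^2t}(2\tau t+w'v)\int_0^1e^{s\tau(2\tau t+w'v)}ds .
\]
For every $\tau$, $G_\tau(0)=0$ and $\nabla G_\tau(0)=(w+2\tau a)-(2\tau a+w)=0$. For $n\ge1$, the partial derivatives of $G$ in $(\tau,\mu)$ of order at most three are bounded by $e^{Cn}$ on $0\le\tau\le1$, $\|\mu\|\le n$. Taylor's formula therefore gives a constant $M>0$ such that, on this set,
\[
|G_\tau(\mu)-G_0(\mu)|\le\tau\|\mu\|^2e^{Mn},\qquad
|G_0(\mu)-G_0(ta)|\le\|v\|\|\mu\|e^{Mn}.
\]
Under the weights $\pi_j$, the numbers $a'(x_j-z)$ have mean zero and positive variance. After enlarging $M$, we thus also have
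\[
G_0(ta)=e^{ta'z}\Bigl\{\sum_j\pi_je^{ta'(x_j-z)}-1\Bigr\}\ge t^2e^{-Mn},\qquad
e^{\mu'x_0-\tau^2t}\{H(v)-1\}\ge\|v\|^2e^{-Mn}.
\]
Since $\tau e^{Mn}\|v\|\|\mu\|\le\frac12e^{-Mn}\|v\|^2+\frac12\tau^2e^{3Mn}\|\mu\|^2$, it follows for $\tau\le1/2$ that
\begin{align*}
f(\mu)&\ge e^{-Mn}(\|v\|^2+\tau t^2)-\tau e^{Mn}\|v\|\|\mu\|-\tau^2e^{Mn}\|\mu\|^2\\
&\ge(\tau e^{-Mn}-2\tau^2e^{3Mn})\|\mu\|^2 .
\end{align*}
From now on let $\tau=e^{-5Mn}$. For large $n$, $f(\mu)\ge\tau^2\|\mu\|^2$ on $\|\mu\|\le n$.

\emph{Step 3: the case $\|\mu\|>n$, with direction as in (ii).} By \eqref{eq:cover}, the second bracket in \eqref{eq:f} is at least
\[
e^{\mu'z}\bigl\{(\min\nolimits_j\pi_j)e^{\kappa_0\|\mu\|}-e^{2\tau\|\mu\|}\bigr\},
\]
which is positive for large $n$. The first bracket is non-negative provided that
\begin{equation}\label{eq:first}
\log H(v)-\tau w'v\ge2\tau^2t .
\end{equation}
The direction of $\mu$ is bounded away from $a$, so $t\le C\|v\|$. If $\|v\|\ge1$, then \eqref{eq:first} follows for large $n$ from $\log H(v)\ge\kappa\|v\|$. If $\|v\|<1$, then $t\le C$ and $|t|>n-1$, so $t<-(n-1)$ for large $n$. The left side of \eqref{eq:first} is then at least
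\[
\kappa\|v\|^2-\tau\|w\|\|v\|\ge-C\tau^2\ge2\tau^2t .
\]
Thus $f(\mu)>0$ for all $n$ beyond a threshold that does not depend on $\mu$.

\emph{Step 4: the test.} Spread each atom of $\nu_\tau$ uniformly over the open ball of radius $\tau^2$ about it. The resulting signed density $\chi$ is non-negative on $A$ and non-positive off $A$. It is bounded by $C\tau^{-2m}$ and supported in a ball that does not depend on $n$. So $\phi_n=\phi+\kappa\tau^{2m}\chi/p_0$ is a test for a small fixed $\kappa$. With $U$ uniform on the unit ball,
\[
\Delta_n(\mu)=\kappa\tau^{2m}\,\E e^{\tau^2\mu'U}\,f(\mu),\qquad \E e^{\tau^2\mu'U}\ge1 .
\]
Hence $\Delta_n(0)=0$, and Steps 2 and 3 give (i) and (ii). Part (iii) follows from $|\phi_n-\phi|\le1$ and the bounded support.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gauss}]
(a) Let $x$ be a regular point with normal $u\notin D$. By separation there is a unit vector $w$ with $w'u<0$ and $w'\mu\ge0$ on $D$. The ray from $x$ in direction $w$ meets the interior of $A$, since otherwise separating the two would give a second supporting hyperplane at $x$. The opposite open ray lies outside $A$. Thus $\phi$ drops from $1$ to $0$ along an open set of lines in direction $w$. As $\phi^w$ is non-decreasing in that direction, it differs from $\phi$ on a set of positive measure. Lemma \ref{lm:rearr} applies.

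(b) Put $s(u)=\sup_{x\in A}u'x$. A closed convex set with non-empty interior is the intersection of its supporting halfspaces at regular points \citep[Theorem 18.8]{rock}. So $A=\bigcap_{u\in N}\{x:u'x\le s(u)\}$. Let $A_+$ be the corresponding intersection over $N\setminus N^-$, and let $\phi^*(x,y)$ match $\phi$.

We first use Stein's argument. For $u\in N\setminus N^-$ and $t>0$, the point $(\mu,\eta)=(tu,0)$ is an alternative. Hence $\E_{0,0}[(\phi^*-\phi)e^{t\{u'X-s(u)\}}]\ge0$, which implies
\[
\E_{0,0}\bigl[(1-\phi^*)e^{t\{u'X-s(u)\}}\one\{u'X>s(u)\}\bigr]\le1 .
\]
Letting $t\to\infty$ gives $\phi^*=1$ a.e.\ on $\{u'x>s(u)\}$. Countably many of these open halfspaces cover the complement of $A_+$, so $\phi^*=\phi=1$ a.e.\ there.

Now define
\[
F(x)=\begin{cases}
-1,&N^-=\emptyset,\\
e^{a'x}-e^{s(a)},&N^-=\{a\},\\
\cosh\bigl(a'x-\frac{s(a)-s(-a)}2\bigr)-\cosh\bigl(\frac{s(a)+s(-a)}2\bigr),&N^-=\{a,-a\}.
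\end{cases}
\]
Then $A=A_+\cap\{F\le0\}$, so $(\phi^*-\phi)F\le0$ a.e. Choose $\eta$ with $\eta_L\ge0$ and $\eta_L+Bu\ge0$ for the at most two vectors $u\in N^-$. The function $F$ is a non-negative combination of the $e^{u'x}$, $u\in N^-$, minus a positive constant. The power inequalities at $(u,\eta)$ and the level inequality at $(0,\eta)$ therefore give $\E_{0,\eta}\{(\phi^*-\phi)F\}\ge0$. Since $F\ne0$ a.e., $\phi^*=\phi$ a.e.

(c) Choose $\delta,\beta>0$ so that $Be$ has an entry at most $-\beta$ for every unit vector $e$ within $\delta$ of $a$ or $u$. Take the tests of Lemma \ref{lm:perturb}. For an integer $n_1\ge\max(n_0,1)$, define
\[
\phi^*(x,y)=\phi_{n(y)}(x),\qquad n(y)=\max\{n_1,\lceil2\|y\|/\beta\rceil\}.
\]
By independence,
\[
\E_{\mu,\eta}(\phi^*-\phi)=e^{-\|\mu\|^2/2}\,\E_\eta\Delta_{n(Y)}(\mu).
\]
This is zero at $\mu=0$. It is positive if $0<\|\mu\|\le n_1$, or if the direction of $\mu$ is as in Lemma \ref{lm:perturb}(ii).

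In the remaining case, \eqref{eq:canon} gives $\lambda:=\|\eta\|/\beta\ge\|\mu\|>n_1$. On the event $O=\{\|Y-\eta\|\le\|\eta\|/2\}$ we have $\|\mu\|\le n(Y)\le4\lambda$. Also $\Pr(O^c)\le Ce^{-\kappa\lambda^2}$, with constants that do not depend on $n_1$. By parts (i) and (iii) of the lemma,
\[
\E_\eta\Delta_{n(Y)}(\mu)\ge(1-Ce^{-\kappa\lambda^2})e^{-4C_0\lambda}-Ce^{C_0\lambda-\kappa\lambda^2}.
\]
If $n_1$ is large enough, this is positive for all $\lambda>n_1$.

The final statement follows because every regular normal of a polyhedron is flat.
\end{proof}

\begin{lemma}\label{lm:geom}
Let $E$ be one of the three MinP regions, $A=R^{-1/2}E$ and $D=R^{-1/2}\mathcal C_m$. The vectors $a_i=R^{1/2}\iota_i$ are flat normals of $A$. If $R\ge0$, then $N=R^{-1/2}\mathcal N$, and for MinP-sc the unit vector on each extreme ray of $D$ is a flat normal.
\end{lemma}

\begin{proof}
The linear constraints are $a_i'x\le c$ and, for MinP-st, $a_0'x\le c$ with $a_0=R^{-1/2}d$. All these vectors have unit length. At $x=ca_i$, every linear constraint with a different normal is strict. This proves the claims for MinP-s and MinP-st.

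For MinP-sc the further constraint is $\|\Pi x\|\le r$, where $\Pi$ is the Euclidean projection onto $D$. We have $\|\Pi x\|\ge u'x$ for every unit $u\in D$. Using two such vectors gives $\Pr_0(\|\Pi X\|>c)>1-\Phi(c)$, so $r>c$. The cone constraint is therefore strict at $ca_i$, and $a_i$ is flat.

Where it is positive, $\|\Pi x\|$ is continuously differentiable with gradient $\Pi x/\|\Pi x\|$. Constraints that are active at the same point of $A$ have different unit gradients, because $\Pi x=ra_i$ would imply $a_i'x=r>c$. So a boundary point is regular exactly when only one constraint is active.

The polar cone of $D$ is generated by the $-a_j$. Let $u\in D$ be a unit vector and put $b=R^{1/2}u$, so that $b_j=a_j'u\ge0$. We have $\Pi x=ru$ exactly when $x-ru$ lies in the polar cone and is orthogonal to $u$, that is, when
\begin{equation}\label{eq:proj}
x=ru-\sum_{j:b_j=0}\lambda_ja_j,\qquad\lambda_j\ge0 .
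\end{equation}
At such a point $a_i'x=rb_i-\sum_{j:b_j=0}\lambda_jR_{ij}$. When $R\ge0$, all these numbers can be made smaller than $c$ if and only if $b\in\mathcal U$. Hence $N=R^{-1/2}\mathcal N_{sc}$.

Finally, let $b$ be a multiple of $\iota_i$. If $R_{ij}=0$ for all $j\ne i$, then $u=a_i$, which is flat. Otherwise the points \eqref{eq:proj} with all $m-1$ coefficients large belong to $A$ and fill a relatively open subset of the supporting hyperplane $u'x=r$. Since $A$ is convex with non-empty interior, $u$ is flat.
\end{proof}

\begin{proof}[Proof of Theorems \ref{th:joint} and \ref{th:subset}]
Theorem \ref{th:joint} is the case $L=\emptyset$ of Theorem \ref{th:subset}. By Lemma \ref{lm:limit}, it suffices to decide admissibility in the experiment $W$. Let $W_{-J}$ consist of the coordinates of $W$ outside $J$, and put
\[
X=\Omega_{JJ}^{-1/2}V_J,\qquad Y=W_{-J}-\mathrm{Cov}(W_{-J},X)X .
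\]
This is the experiment \eqref{eq:canon}, with $D=\Omega_{JJ}^{-1/2}\mathcal C_m$ and $B=\Omega_{LJ}\Omega_{JJ}^{-1/2}$. The cone $D$ contains no line. By Assumption \ref{a3} and contiguity, the limiting power function of $\varphi_T$ is that of
\[
\phi(x)=\Pr(\Omega_{JJ}^{1/2}x+\xi_J\notin E).
\]

Suppose (i) fails, and let $\Omega_{JJ}^{1/2}x$ be interior to $E$. Every neighbourhood of zero has positive probability under $\xi_J$, and some coordinate of $\xi_J$ is unbounded above. So $0<\phi(x)<1$ on an open set. For any $w$ as in Lemma \ref{lm:rearr}, the non-randomized test $\phi^w$ then dominates $\phi$.

Suppose (i) holds. Then $\xi_J=0$, so $\G_{LJ}=\Omega_{LJ}$ and $\phi=\one(x\notin A)$ with $A=R^{-1/2}E$. If (ii) fails, some $a_i$ lies outside $D$, and Theorem \ref{th:gauss}(a) gives inadmissibility.

Suppose (i) and (ii) hold. By Lemma \ref{lm:geom}, $N\subseteq D$, and $N^-$ consists of the vectors $R^{-1/2}b$ for which $b\in\mathcal N$ is an exception in (iii). If there is at most one, Theorem \ref{th:gauss}(b) gives admissibility.

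If there are two or more, no two are parallel, because $D$ contains no line. At least one is flat. For MinP-s and MinP-st this is automatic. For MinP-sc, $B$ cannot be non-negative on all extreme rays of $D$, and these rays give flat normals by Lemma \ref{lm:geom}. Theorem \ref{th:gauss}(c) now gives inadmissibility.

Finally, assume (i)--(iii) and let $\varphi_T^*$ match $\varphi_T$. Under $P_{T,0}$, every subsequential limit of $(\varphi_T^*,\varphi_T,W_T)$ has the form $(\Upsilon,\phi(X),W)$. By \eqref{eq:third} and Theorem \ref{th:gauss}(b), $\E_0(\Upsilon\mid W)=\phi(X)\in\{0,1\}$, so $\Upsilon=\phi(X)$ a.s. Thus $\varphi_T^*-\varphi_T\xrightarrow{p}0$ under $P_{T,0}$, and by contiguity under every $P_{T,g}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:large}]
Let $\rho=\G_{12}<0$ and use the independent coordinates
\[
X_1=(V_1+V_2)/\sqrt{2+2\rho},\qquad X_2=(V_1-V_2)/\sqrt{2-2\rho}.
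\]
The vector $w=(1,1)'/\sqrt2$ satisfies $w'\mu\ge0$ on $D$. As $\rho\downarrow-1$, the MinP-s test $\phi_\rho$ converges to $\phi_{-1}=\one(|x_2|>c_0)$ wherever $|x_2|\ne c_0$, with $c_0=\Phi^{-1}(1-\alpha/2)$. The conditional null rejection probabilities on lines parallel to $w$ converge too, so $\phi_\rho^w\to\phi_{-1}^w$ a.e.

For $\phi_{-1}$ these probabilities are at least $2\Phi(-\sqrt2c_0)$. Hence $\phi_{-1}^w=1$ whenever $w'x>C$. The point $\mu=(\lambda,0)'$, $\lambda>0$, is an alternative for every $\rho$. There the power of $\phi_\rho$ tends to $\alpha$, and that of $\phi_\rho^w$ has a limit of at least $\Phi(\lambda/\sqrt2-C)$. Take $\lambda$ large and apply Lemmas \ref{lm:rearr} and \ref{lm:limit}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rate}]
By Lemma \ref{lm:limit} we may work with $(X,Y)$. Now $\eta$ is unrestricted, and $(\mu,\eta)$ is an invertible linear function of $g$.

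(a) If $\G\ne\Omega$, the test $\phi^w$ in the proof of Theorem \ref{th:subset} is strictly better at all interior points of $D$, including arbitrarily small ones. If $\G=\Omega$, apply Lemma \ref{lm:perturb}(i) with the normals $a_1,a_2$ and large $n$.

(b) \emph{Upper bound.} Let $(\mu,\eta)$ correspond to $g$, let $\phi^*$ match $\phi$ on the ball of radius $\Lambda$, and put $\omega(x)=\E_\eta\phi^*(x,Y)-\phi(x)$. For $n=\kappa\Lambda$ and large $\Lambda$, the ball contains $(0,\eta)$ and the alternatives $(nu,\eta)$, $u\in N$. Put
\[
s_u=u'X-c,\qquad M=\max_{u\in N}s_u,\qquad F=\sum_{u\in N}e^{ns_u}.
\]
Matching gives $\E_0\{\omega(F-1)\}\ge0$. Also $\omega\ge0$ when $M\le0$, and $\omega\le0$ when $M>0$. Therefore
\begin{equation}\label{eq:regret}
\E_0\{|\omega||e^{nM}-1|\}\le \E_0\{\omega(F-e^{nM})\}
\le\sum_{u\ne\tilde u}\E_0\{e^{ns_u}\one(s_u\le s_{\tilde u}\le0)\}\le Cn^{-2}.
\end{equation}
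The last step holds because distinct members of $N$ are linearly independent, so $(s_u,s_{\tilde u})$ has a bounded density.

Let $\mathcal L=e^{\mu'X-\|\mu\|^2/2}$ and $O=\{|e^{nM}-1|<n^{-1/2}\mathcal L\}$. By \eqref{eq:regret}, the gain at $g$ is
\[
\E_0(\omega\mathcal L)\le Cn^{-3/2}+\E_0(\mathcal L\one_O).
\]
The event $\{\mathcal L>n^{1/2}/2\}$ contributes at most $8n^{-3/2}\E_0\mathcal L^4$ to the last term. On the rest of $O$ we have $|e^{nM}-1|<1/2$, so $|M|\le2n^{-3/2}\mathcal L\le1$. For the $u$ with $s_u=M$, it follows that $\mathcal L\le C\mathcal L_u$, where $\mathcal L_u=\exp\{\mu'(X-uu'X)\}$. For each fixed $u$, $\mathcal L_u$ is independent of $s_u$. So the rest of $O$ contributes at most
\[
C\sum_u\E_0\{\mathcal L_u\one(|s_u|\le Cn^{-3/2}\mathcal L_u)\}\le Cn^{-3/2}\sum_u\E_0\mathcal L_u^2 .
\]
This proves the upper bound.

\emph{Lower bound.} The polyhedron $A$ has dimension $m\ge2$ and contains no line, so it has a face of dimension $m-2$. Let $x_0$ be in the relative interior of that face. Let $u_1,u_2\in D$ be the normals of the two facets that contain it.

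Choose $b$ with $b'\mu\ge\|\mu\|$ on $D$, and write $b=b_1+b_2$ with $u_1'b_2=u_2'b_1=0$. Then $u_i'b_i>0$. Let $b_3,\dots,b_m$ be a basis of $\{u_1,u_2\}^\perp$ and use the coordinates $x=x_0+\sum_is_ib_i$. After shrinking all $b_i$ by a common factor, $A$ coincides with $\{s_1\le0,s_2\le0\}$ on the cube $\max_i|s_i|\le3$. Put $t_i=b_i'\mu$. Every alternative in the ball satisfies
\begin{equation}\label{eq:cone}
t_1+t_2\ge\kappa\max(|t_1|,|t_2|)>0,\qquad \max(|t_1|,|t_2|)\le n:=C\Lambda .
\end{equation}

Let $\epsilon=\lambda/n$ and $\zeta=\lambda^2n^{-3/2}$, where $\lambda\in(0,1)$ is a small constant. Define functions of $(s_1,s_2)$ by
\begin{align*}
\chi_0&=2\cdot\one_{[-\epsilon,0]^2}-\one_{(0,\epsilon^2]\times[-1,0]}-\one_{[-1,0]\times(0,\epsilon^2]},\\
\chi_1&=\tfrac12\one_{[-\zeta,0]\times([-3,-2]\cup[-1,0])}-\one_{(0,\zeta]\times[-2,-1]},
\end{align*}
and $\chi_2(s_1,s_2)=\chi_1(s_2,s_1)$. Each integrates to zero, is non-negative on $\{s_1\le0,s_2\le0\}$, and is non-positive elsewhere. So, for a small $\kappa$ that does not depend on $n$,
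\[
\phi^*=\phi+\kappa(\chi_0+\chi_1+\chi_2)\prod_{i\ge3}\one(|s_i|\le1)\big/p_0(x)
\]
is a test of size $\alpha$. Its gain at $\mu$ is $f_0+f_1+f_2$ times a positive factor that does not depend on $n$, where $f_j=\iint\chi_je^{t_1s_1+t_2s_2}ds_1ds_2$. With $\ell(t)=\int_{-1}^0e^{ts}ds$,
\begin{align*}
f_0&=\epsilon^2\{2\ell(\epsilon t_1)\ell(\epsilon t_2)-\ell(-\epsilon^2t_1)\ell(t_2)-\ell(t_1)\ell(-\epsilon^2t_2)\},\\
f_1&=\zeta\,\ell(\zeta t_1)\ell(t_2)e^{-t_2}(\cosh t_2-e^{\zeta t_1}),
\end{align*}
and $f_2$ is $f_1$ with $t_1$ and $t_2$ exchanged.

We show that $f_0+f_1+f_2\ge0$ under \eqref{eq:cone}. By symmetry assume $t_1\ge t_2$, so that $t_1\ge|t_2|$. There are $\sigma\in(0,1)$ and $\kappa_1>0$ with
\[
2-\ell(t_1)-\ell(t_2)\ge\kappa_1\min(t_1,1)\qquad\text{when }|t_2|\le\sigma .
\]
For $t_1$ below some small $t_0>0$, this follows from \eqref{eq:cone} and $\ell(t)=1-t/2+O(t^2)$. For $t_1\ge t_0$, it follows because $\ell$ is decreasing, on choosing $\sigma$ with $\ell(-\sigma)-1\le\{1-\ell(t_0)\}/2$.

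Suppose first that $|t_2|\le\sigma$. Since $t_1\le n\min(t_1,1)$,
\[
f_0\ge\epsilon^2\{2-\ell(t_1)-\ell(t_2)-C\epsilon t_1\}\ge\epsilon^2(\kappa_1-C\lambda)\min(t_1,1).
\]
If $f_1<0$, then $\cosh t_2<e^{\zeta t_1}\le e$, so $t_2$ is bounded and $f_1\ge-C\zeta^2t_1$. In the same way $f_2\ge-C\zeta^2|t_2|$. As $\zeta^2n=\lambda^2\epsilon^2$,
\[
f_1+f_2\ge-C\lambda^2\epsilon^2\min(t_1,1).
\]
The constants do not depend on $\lambda$, so the sum is non-negative once $\lambda$ is fixed small enough.

Suppose next that $|t_2|>\sigma$, so that also $t_1>\sigma$. For large $n$ we have $e^{\zeta n}\le(1+\cosh\sigma)/2$. Using $e^{-t}\cosh t\ge1/2$, we obtain
\[
f_1+f_2\ge\kappa\zeta\{\ell(t_1)+\ell(t_2)\},\qquad f_0\ge-C\epsilon^2\{\ell(t_1)+\ell(t_2)\}.
\]
The sum is positive for large $n$, because $\epsilon^2/\zeta=n^{-1/2}$.

Thus $\phi^*$ matches $\phi$ on the ball. At the fixed alternative $g$, as $n\to\infty$,
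\[
\zeta^{-1}(f_0+f_1+f_2)\to\sum_{i=1}^2\ell(t_i)e^{-t_i}(\cosh t_i-1)>0 .
\]
Since $\zeta$ is a constant multiple of $\Lambda^{-3/2}$, the lower bound follows.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Andrews(1996)]{andrews} Andrews, D.W.K., 1996. Admissibility of the likelihood ratio test when the parameter space is restricted under the alternative. \emph{Econometrica} 64, 705--718.
\bibitem[Birnbaum(1955)]{birnbaum} Birnbaum, A., 1955. Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests. \emph{Ann. Math. Statist.} 26, 21--36.
\bibitem[Brown and Marden(1989)]{brownmarden} Brown, L.D., Marden, J.I., 1989. Complete class results for hypothesis testing problems with simple null hypotheses. \emph{Ann. Statist.} 17, 209--235.
\bibitem[Cavaliere et~al.(2021)]{clry} Cavaliere, G., Lu, Z.-H., Rahbek, A., Yang, Y., 2021. MinP score tests with an inequality constrained parameter space. arXiv:2107.06089.
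\bibitem[Cohen and Sackrowitz(1998)]{cs98} Cohen, A., Sackrowitz, H.B., 1998. Directional tests for one-sided alternatives in multivariate models. \emph{Ann. Statist.} 26, 2321--2338.
\bibitem[Cohen and Sackrowitz(2005)]{cs05} Cohen, A., Sackrowitz, H.B., 2005. Decision theory results for one-sided multiple comparison procedures. \emph{Ann. Statist.} 33, 126--144.
\bibitem[Eaton(1970)]{eaton} Eaton, M.L., 1970. A complete class theorem for multidimensional one sided alternatives. \emph{Ann. Math. Statist.} 41, 1884--1888.
\bibitem[Ehrhard(1983)]{ehrhard} Ehrhard, A., 1983. Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.} 53, 281--301.
\bibitem[Elliott et~al.(2015)]{emw} Elliott, G., M\"uller, U.K., Watson, M.W., 2015. Nearly optimal tests when a nuisance parameter is present under the null hypothesis. \emph{Econometrica} 83, 771--811.
\bibitem[Fry(2026)]{fry} Fry, J., 2026. Uniformly valid inference under interactive and high-dimensional constraints. arXiv:2608.22002.
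\bibitem[Ghosh and Chakrabarti(2026)]{gc} Ghosh, P., Chakrabarti, A., 2026. Admissibility of adaptive monotone step-down multiple testing procedures under arbitrary covariance dependence. arXiv:2605.27625.
\bibitem[Ketz(2018)]{ketz} Ketz, P., 2018. Subvector inference when the true parameter vector may be near or at the boundary. \emph{J. Econometrics} 207, 285--306.
\bibitem[Ketz et~al.(2025)]{kms} Ketz, P., McCloskey, A., Scherer, J., 2025. Numerical analysis of test optimality. arXiv:2512.19843.
\bibitem[Li and Dong(2026)]{lidong} Li, L., Dong, Y., 2026. Minimax regret and monotone optimality in multiple testing. arXiv:2611.03155.
\bibitem[Lu(2019)]{lu} Lu, Z.-H., 2019. Extending MinP tests for global and multiple testing. arXiv:1911.04696, revised version.
\bibitem[Marden(1982)]{marden} Marden, J.I., 1982. Minimal complete classes of tests of hypotheses with multivariate one-sided alternatives. \emph{Ann. Statist.} 10, 962--970.
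\bibitem[Matthes and Truax(1967)]{mt} Matthes, T.K., Truax, D.R., 1967. Tests of composite hypotheses for the multivariate exponential family. \emph{Ann. Math. Statist.} 38, 681--697.
\bibitem[Rockafellar(1970)]{rock} Rockafellar, R.T., 1970. \emph{Convex Analysis}. Princeton University Press.
\bibitem[Stein(1956)]{stein} Stein, C., 1956. The admissibility of Hotelling's $T^2$-test. \emph{Ann. Math. Statist.} 27, 616--623.
\bibitem[van der Vaart(1998)]{vdv} van der Vaart, A.W., 1998. \emph{Asymptotic Statistics}. Cambridge University Press.
\end{thebibliography}

\end{document}
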